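# Learning in a Stationary Environment: A Short Proof of the Campi–Kumar Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Campi and Kumar that a stationary dynamical system can be learned over a nested family of model classes whenever each class admits a smooth simultaneous error estimator. We prove it, for the same algorithm and with no added hypothesis, by one union bound and a chain of four inequalities.

The original proof first establishes a uniform continuity property of the generalization error. We avoid that step by comparing minimum values instead of individual models. The argument remains valid in cases where the continuity property is false.

## 1 Introduction

In the learning models of Valiant [1] and Haussler [2], a hypothesis with small error is to be selected from independent observations. The usual way to guarantee success is to require that empirical errors converge uniformly over the hypothesis class. Buescher and Kumar [3, 4] showed that it is enough for *some* smooth error estimator to converge uniformly. Their learner builds a finite cover of the class from one part of the data, and selects an element of the cover using the other part. Related procedures were studied by Lugosi and Pintér [5] and by Lugosi and Nobel [6].

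Independence is not available when the data come from a dynamical system. Campi and Kumar [7, Theorem 1] extended the result to stationary processes under a mixing condition. Their proof has three parts:

- a deviation bound on the cover;
- a uniform continuity property of the true error, expressed as a joint limit in the sample size and the distance between hypotheses;
- a five-term expansion of the excess error, which follows a reference hypothesis and its image in the cover.

This is the only proof of their theorem that we know of, and our comparisons are with it. We have not made a line-by-line comparison with the i.i.d. arguments of [3, 4].

Our goal is to show that only the first part needs to be retained. The rest can be replaced by the observation that the cover eventually contains an approximate minimizer of the estimator computed at one fixed time.

The setting, the algorithm and the deviation bound below are those of [7], and the covers are those of [4]. The principle that a cover need only contain one good hypothesis is emphasized by Hopkins, Kane, Lovett and Mahajan [8]. Our contribution is the shorter argument, which assumes no result from these papers.

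## 2 Problem Description

A system has input $u_t\in U$ and output $y_t\in Y$, where $U,Y\subset\mathbb R$ are totally bounded. The process $(u_t,y_t)_{t\in\mathbb Z}$ is strictly stationary, and its law $P$ is an unknown member of a family $\mathcal P$. The ergodicity and conditional independence assumptions also made in [7] will not be needed.

Write $u_r^t=(u_r,\ldots,u_t)$, and similarly for $y$. Fix a memory length $q$ and put $x_i=u_{i-q+1}^i$. Models are taken from a class $\mathcal H$ of measurable functions from $U^q$ to $Y$, given as a union of nested classes:
$$\mathcal H=\bigcup_{k\ge1}\mathcal H^k,\qquad \mathcal H^k\subseteq\mathcal H^{k+1}.$$

**Definition 1** *(Error and optimal error).*
$$err(P,h)=E_P\big[(y_q-h(x_q))^2\big],\qquad opt(P,\mathcal H)=\inf_{h\in\mathcal H}err(P,h).\qquad\square$$

**Definition 2** *(Nonuniform learning).* A family of maps $a_t:(U\times Y)^t\to\mathcal H$ learns $(\mathcal P,\mathcal H)$ nonuniformly if, for each $P\in\mathcal P$ and $\varepsilon>0$,
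$$\lim_{t\to\infty}P\{err(P,a_t(u_1^t,y_1^t))>opt(P,\mathcal H)+\varepsilon\}=0.\qquad\square$$

Dependence is controlled by the mixing condition of [7]. We need it only for functions bounded by $\lambda=(\operatorname{diam}Y)^2$.

**Assumption 1.** There is a function $\zeta$, with $\zeta(\varepsilon,m)\to0$ as $m\to\infty$ for each $\varepsilon>0$, such that
$$P\left\{\left|\frac1{t-n-q+1}\sum_{i=n+q}^t\xi(x_i,y_i)-E_P[\xi(x_q,y_q)]\right|>\varepsilon\ \middle|\ u_{-\infty}^n,y_{-\infty}^n\right\}\le\zeta(\varepsilon,t-n)\tag{1}$$
for all $P\in\mathcal P$, all $t\ge n+q$ and all measurable $\xi:U^q\times Y\to[0,\lambda]$. □

As usual, the events under consideration are taken to be measurable, and a hypothesis chosen from the data is taken to be jointly measurable in the data and its argument.

**Remark 1.** As in [7], we apply (1) to functions $\xi$ chosen on the basis of the past $w=(u_{-\infty}^n,y_{-\infty}^n)$. This is immediate if (1) is read as a property of the conditional law given $w$. For completeness, we check that it is also legitimate if the exceptional null set in (1) may depend on $\xi$. The point concerns the original proof and ours equally.

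Let $z_i=(x_i,y_i)$ have law $\pi$. For a measurable $\xi(w,z)\in[0,\lambda]$, let $D(\xi)$ be the average of $\xi(w,z_i)$ over $n+q\le i\le t$, minus $\int\xi(w,z)\,\pi(dz)$. If $\xi$ depends on $w$ only through a finite measurable partition, integrating (1) over the cells gives
$$P\{|D(\xi)|>\varepsilon\}\le\zeta(\varepsilon,t-n).$$
Let $Q$ be the sum of $\mathrm{law}(w)\otimes\pi$ and the laws of the pairs $(w,z_i)$, $n+q\le i\le t$. Finite unions of rectangles form an algebra generating the product σ-algebra, so a general $\xi$ is an $L^1(Q)$ limit of functions $\xi_j$ of the preceding kind. Then $D(\xi_j)\to D(\xi)$ in $L^1(P)$. Hence $P\{|D(\xi)|>\varepsilon\}\le\liminf_jP\{|D(\xi_j)|>\varepsilon\}$, and the same bound follows. □

## 3 Learning by comparison of minima

An *error estimator* for $\mathcal H^k$ is a family of maps $e_t:(U\times Y)^t\times\mathcal H^k\to\mathbb R$. The theorem assumes that a good estimator exists, but the algorithm never evaluates it. The analysis is therefore free to use it as follows.

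i) The estimator is computed at *one fixed time* $s$. The covers become arbitrarily fine on the first $s$ inputs, so they eventually resolve this one function.

ii) Only *minimum values* are compared. A smooth function has nearly the same minimum on a fine cover as on the whole class. We apply this to the estimator, whose smoothness is assumed, and so have no smoothness to prove for the true error.

To state the hypotheses, define the empirical distance
$$\rho_t(h,h')=\frac1{t-q+1}\sum_{i=q}^t|h(x_i)-h'(x_i)|,$$
and abbreviate $e_t(u_1^t,y_1^t;h)$ to $e_t(h)$.

**Definition 3** *(Smooth simultaneous estimability).* The pair $(\mathcal P,\mathcal H^k)$ is smoothly simultaneously nonuniformly error estimable if there is an error estimator such that, for each $P\in\mathcal P$ and $\varepsilon>0$,
$$\lim_{t\to\infty}P\Big\{\sup_{h\in\mathcal H^k}|e_t(h)-err(P,h)|>\varepsilon\Big\}=0\qquad\text{(accuracy)}$$
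and, for some numbers $\sigma_t(\varepsilon)>0$ which may depend on $P$,
$$\lim_{t\to\infty}P\Big\{\sup_{h,h'\in\mathcal H^k:\ \rho_t(h,h')<\sigma_t(\varepsilon)}|e_t(h)-e_t(h')|>\varepsilon\Big\}=0\qquad\text{(smoothness).}\qquad\square$$

**Definition 4** *(Simple empirical cover).* A set $\mathcal H_{n,u}\subseteq\mathcal H$, chosen from $u_1^n$, is a simple empirical $r$-cover if, for every $k$ and every $h\in\mathcal H^k$, some $h'\in\mathcal H_{n,u}\cap\mathcal H^k$ satisfies $\rho_n(h,h')<r$. □

We recall from [4, 7] why finite covers of this kind exist. Cover $Y$ by finitely many open balls of radius $r/2$, and call their number $N(r/2)$. For each assignment of balls $B_q,\ldots,B_n$, consider the hypotheses with $h(x_i)\in B_i$ for all $i$. If there are any, keep one from the earliest possible class $\mathcal H^k$. Two hypotheses with the same assignment differ by less than $r$ at each $x_i$. The result is therefore a simple $r$-cover with at most $N(r/2)^{n-q+1}$ elements.

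**The learning algorithm** [7]

Choose positive sequences $\tau_n,\mu_n,\nu_n\downarrow0$, and put
$$r_n=\frac{\tau_n}{n-q+1},\qquad K_n=N(r_n/2)^{n-q+1}.$$
At time $t$, take the largest integer $n\in[q,t-q]$ for which
$$K_n\,\zeta(\mu_n,t-n)<\nu_n.\tag{2}$$
If there is none, return any hypothesis. Otherwise, form a simple empirical $r_n$-cover $\mathcal H_{n,u}$ with at most $K_n$ elements, and return an element $\bar a_t$ of it which minimizes
$$\hat L(h)=\frac1{t-n-q+1}\sum_{i=n+q}^t(y_i-h(x_i))^2.\qquad\square$$

**Theorem 1** (Campi and Kumar). *Let Assumption 1 hold, and let each pair $(\mathcal P,\mathcal H^k)$ be smoothly simultaneously nonuniformly error estimable. Then $\bar a_t$ learns $(\mathcal P,\mathcal H)$ nonuniformly.*

**Remark 2.** The time from which the bound below holds depends on $P$ only through two constants, $s$ and $\sigma$. Suppose that $\mathcal H$ itself satisfies Definition 3 uniformly in $P$, with $\sigma_t(\varepsilon)$ independent of $P$. Then the same proof, with $\mathcal H$ in place of $\mathcal H^k$, shows that $\bar a_t$ learns uniformly in $P$; compare [7, Remark 5]. □

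**Proof.** Fix $P\in\mathcal P$ and $\varepsilon>0$. Write $L=err(P,\cdot)$, and choose $k$ with $\inf_{\mathcal H^k}L\le opt(P,\mathcal H)+\varepsilon$. Definition 3 gives a time $s\ge q$ and a number $\sigma>0$ such that, with probability at least $1-\varepsilon$, all $h,h'\in\mathcal H^k$ satisfy
$$|e_s(h)-L(h)|\le\varepsilon,\tag{3}$$
$$\rho_s(h,h')<\sigma\ \Longrightarrow\ e_s(h')\le e_s(h)+\varepsilon.\tag{4}$$

Each fixed $n\ge q$ satisfies (2) for large $t$, so the algorithm's $n$ tends to infinity. Let $t$ be large enough that $n\ge s$, $\tau_n\le\sigma$ and $\mu_n,\nu_n\le\varepsilon$. Since $\rho_s\le(n-q+1)\rho_n$, every $h\in\mathcal H^k$ is at $\rho_s$-distance less than $\sigma$ from some element of $C=\mathcal H_{n,u}\cap\mathcal H^k$.

The cover is determined by $u_1^n$. By (1) and a union bound, except with probability at most $K_n\zeta(\mu_n,t-n)<\varepsilon$,
$$|\hat L(h)-L(h)|\le\varepsilon\quad\text{for all }h\in\mathcal H_{n,u}.\tag{5}$$

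Thus, for all large $t$, with probability at least $1-2\varepsilon$,
$$\begin{aligned}
L(\bar a_t)&\le\min_C\hat L+\varepsilon&&\text{by (5) and the choice of }\bar a_t,\\
&\le\min_C e_s+3\varepsilon&&\text{by (5) and (3)},\\
&\le\inf_{\mathcal H^k}e_s+4\varepsilon&&\text{by (4), since }C\text{ covers }\mathcal H^k,\\
&\le opt(P,\mathcal H)+6\varepsilon&&\text{by (3) and the choice of }k.
\end{aligned}$$
Since $\varepsilon$ is arbitrary, the theorem follows. □

## 4 Concluding remarks

Two ingredients of this proof come from [7]: the bound (5), and the monotonicity of the sums $(n-q+1)\rho_n$ in $n$, which is noted there after equation (6). What has been removed is that equation itself,
$$\lim_{t\to\infty,\ \tau\to0}P\Big\{\sup_{h,h'\in\mathcal H^k:\ \rho_t(h,h')<\tau/(t-q+1)}|L(h)-L(h')|>\varepsilon\Big\}=0,\tag{6}$$
together with the reference hypothesis, the covering map and the expansion through which it is applied.

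Property (6) is not concealed in our argument. The chain uses (3) only through the two inequalities
$$L\le e_s+\varepsilon\ \text{ on }\mathcal H^k,\qquad\inf_{\mathcal H^k}e_s\le\inf_{\mathcal H^k}L+\varepsilon.\tag{7}$$
Theorem 1 therefore remains true if accuracy is weakened to the requirement that, for each $P$ and $\varepsilon$, (7) hold with probability tending to one as $s\to\infty$. One-sided conditions play a similar role in the classical theory of empirical risk minimization [9, Chapter 3].

Under this weaker requirement, (6) can fail. Take $q=1$, $Y=\{0,1\}$, independent inputs uniform on $[0,1]$, and $y_t\equiv0$. Assumption 1 holds by Chebyshev's inequality. Let every $\mathcal H^k$ consist of the constant $1$ and the indicators of all finite sets, including the empty set; this class is due to Benedek and Itai [10] (see also [8]). The constant has error $1$, and each indicator has error $0$. The empirical error $e_s(h)=s^{-1}\sum_{i=1}^sh(u_i)$ is smooth and satisfies (7) with $\varepsilon=0$, so our proof applies. However, the constant $1$ and the indicator of $\{u_1,\ldots,u_t\}$ are at $\rho_t$-distance zero. The probability in (6) thus equals $1$ for all $t$, all $\tau>0$ and all $\varepsilon<1$.

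Finally, the proof permits smaller covers. The construction following Definition 4 approximates each hypothesis within $r$ at every observed $x_i$, and so gives $\rho_s<r$ for all $q\le s\le n$. With that construction, Theorem 1 also holds for $r_n=\tau_n$, without the division by $n-q+1$.

## References

[1] L.G. Valiant, "A theory of the learnable", *Comm. ACM*, vol. 27, 1984, pp. 1134–1142.

[2] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications", *Information and Computation*, vol. 100, 1992, pp. 78–150.

[3] K.L. Buescher and P.R. Kumar, "Learning by canonical smooth estimation, part I: simultaneous estimation", *IEEE Trans. on Automatic Control*, vol. 41, 1996, pp. 545–556.

[4] K.L. Buescher and P.R. Kumar, "Learning by canonical smooth estimation, part II: learning and choice of model complexity", *IEEE Trans. on Automatic Control*, vol. 41, 1996, pp. 557–569.

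[5] G. Lugosi and M. Pintér, "A data-dependent skeleton estimate for learning", *Proc. 9th Annual Conference on Computational Learning Theory*, 1996, pp. 51–56.

[6] G. Lugosi and A.B. Nobel, "Adaptive model selection using empirical complexities", *Annals of Statistics*, vol. 27, 1999, pp. 1830–1864.

[7] M.C. Campi and P.R. Kumar, "Learning dynamical systems in a stationary environment", *Systems & Control Letters*, vol. 34, 1998, pp. 125–132. Preliminary version in *Proc. 35th Conference on Decision and Control*, Kobe, 1996.

[8] M. Hopkins, D.M. Kane, S. Lovett and G. Mahajan, "Realizable learning is all you need", *TheoretiCS*, 2024, article 2; arXiv:2111.04746.

[9] V.N. Vapnik, *Statistical Learning Theory*, New York, Wiley, 1998.

[10] G.M. Benedek and A. Itai, "Learnability with respect to fixed distributions", *Theoretical Computer Science*, vol. 86, 1991, pp. 377–389.
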